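# A Sharp Threshold for Trajectory Recovery in Distributed Koopman Learning from Sequential Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when the messages exchanged in distributed Koopman learning reveal the underlying trajectory. Agents observe consecutive windows of one generic trajectory in a lifted space of dimension $n\ge 20$ and broadcast only their operator estimates. We give a necessary and sufficient condition on the window lengths for the broadcasts to determine every snapshot up to one global sign. The threshold lies at $n+\sqrt{2n}+O(1)$ snapshot pairs per agent. This is above the length $n$ at which the local data matrices reach full row rank, and far below the length $3n/2$ suggested by counting equations. Below the threshold, two updates of the algorithm suffice. Above it, no number of updates does, and we compute the exact dimension of the ambiguity. Windows with fewer than $n$ pairs are recovered in closed form.

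## 1. Introduction

The Koopman operator describes a nonlinear system through its linear action on observables (Koopman, 1931). Extended dynamic mode decomposition (EDMD) approximates this action by a least-squares fit to pairs of successive snapshots (Williams et al., 2015). Since the cost is a sum over pairs, the fit can be shared among agents that keep their own measurements.

Azarbahram et al. (2025) developed such a scheme for sequential observations. Their agents take turns recording one trajectory and then agree on an operator through a proportional–integral (PI) consensus law. Only operator estimates are transmitted. Privacy is among their motivations, although they claim no formal guarantee. This leads to the question studied here: *how long must an agent observe before its messages stop determining what it saw?*

Iterates of distributed algorithms are known to leak information. Liu et al. (2019) showed that an eavesdropper on distributed linear equation solvers recovers the local equations up to scaling, and Maithripala et al. (2026) recover local gradients from gradient-tracking messages. In least squares, such arguments expose the local cost, that is, two Gram matrices. They do not expose the samples, since an orthogonal mixing of unrelated samples leaves these matrices unchanged.

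Recovery of individual samples is studied under the name of gradient inversion (Zhu et al., 2019). The exact method of Dimitrov et al. (2024) removes the mixing ambiguity through the sparsity created by ReLU layers, and requires a batch no larger than the input dimension. For forecasting models, Meijer et al. (2025) give an empirical attack and an analytic recovery of the target for batches of size one. In signal processing, uniqueness of a multichannel signal is understood when its correlations are known at all lags (Jaganathan and Hassibi, 2016; Usevich et al., 2023).

In the present problem there is no sparsity, only lags zero and one are available, and the number of samples may exceed the dimension. The usable structure is the overlap created by sequential sensing: each target is the next input, and each agent's last snapshot is the next agent's first. To our knowledge, the resulting identifiability problem has not been studied. The contributions are as follows:

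- We characterize when the two EDMD Gram matrices determine a generic window up to sign, including the borderline case. Beyond the threshold, we compute the dimension of the set of indistinguishable windows.
- We obtain the exact threshold for the network. The snapshots shared at handoffs can be extracted from the messages, and each of them raises the threshold of the two adjacent agents by one.
- We give a closed-form reconstruction for windows with fewer than $n$ pairs, the regime of the experiment of Azarbahram et al. (2025).

The proofs adapt two ideas from rigidity theory: the stress argument of Connelly (2005) for uniqueness, and the parity argument of Hendrickson (1992) for non-uniqueness; see also Gortler et al. (2010). The main work is to identify the stresses of a trajectory with skew-symmetric Toeplitz forms and to prove that these forms are generically nondegenerate.

Section 2 formulates the problem, and Section 3 states the results. Section 4 applies them to crowd monitoring and discusses their scope. Section 5 concludes, and the Appendix contains the proofs.

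*Notations.* We write $A^\dagger$ for the Moore–Penrose inverse and $[P]\in\{0,1\}$ for the truth value of a statement $P$. A subspace is *isotropic* for a skew-symmetric form if the form vanishes on it. A property holds *generically* if it holds outside a proper real algebraic subset. Dimensions of real sets are semialgebraic dimensions. We use the standard facts on semialgebraic sets in Bochnak et al. (1998): fibre dimension, existence of semialgebraic sections, generic smoothness, and invariance of dimension under Zariski closure.

## 2. Preliminaries and Problem Statement

Consider a system $x_{k+1}=f(x_k)$ with unknown $f$, and lifted snapshots $z_k=\Psi(x_k)\in\mathbb R^n$. A *window of length $m\ge1$* is a matrix $Z=[z_0,\dots,z_m]$. Its data matrices are $X=[z_0,\dots,z_{m-1}]$ and $Y=[z_1,\dots,z_m]$, and its Gram matrices are
$$
G=XX^\top=\sum_{k=0}^{m-1}z_kz_k^\top,\qquad A=YX^\top=\sum_{k=0}^{m-1}z_{k+1}z_k^\top. \tag{1}
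$$

The pairs of a trajectory $z_0,\dots,z_N$ are split into $p$ consecutive blocks of sizes $m_1,\dots,m_p$. Agent $i$ holds the corresponding window $Z_i$, with Gram matrices $G_i,A_i$. The last column of $Z_i$ is the first column of $Z_{i+1}$, and we call it a *handoff snapshot*.

Let $N(i)$ be the set of neighbors of agent $i$ in the communication graph, and put $C_i(t)=\sum_{j\in N(i)}(K_i(t)-K_j(t))$. The learning law of Azarbahram et al. (2025) is
$$
\begin{aligned}
K_i(t+1)&=K_i(t)-\alpha\big(K_i(t)G_i-A_i+k_PC_i(t)+k_IR_i(t)\big),\\
R_i(t+1)&=R_i(t)+\alpha C_i(t),\qquad R_i(0)=0,
\end{aligned}\tag{2}
$$
and agent $i$ broadcasts $K_i(t)$ at iteration $t$. The graph, the window lengths, the constants $\alpha,k_P,k_I>0$ and the initial matrices $K_i(0)$ are arbitrary, public and independent of the data.

An observer records the broadcasts. We say that they *determine* a quantity if every sequence in $\mathbb R^{n\times(N+1)}$ producing them, generic or not, gives that quantity the same value. Since (1) is even, the trajectory can be determined at best up to sign.

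To account for handoffs, let $H\subseteq\{0,m\}$ be a set of endpoints that are known up to sign, and define
$$
\Phi_H(Z)=\big(G,\,A,\,(z_kz_k^\top)_{k\in H}\big),\qquad
\mathcal F_H(Z)=\{Z':\Phi_H(Z')=\Phi_H(Z)\}.
$$
The problem for one window is to decide whether $\mathcal F_H(Z)=\{Z,-Z\}$. There are $n(m+1-|H|)$ unknowns, and $(G,A)$ supplies $n(3n+1)/2$ equations. This count suggests a threshold near $m=3n/2$.

## 3. Main Results

We begin with the explicit procedure in Algorithm 1, which uses only the broadcasts of agent $i$ and its neighbors.

> **Algorithm 1.** Reconstruction of a short window
>
> **Input:** $K_i(0),K_i(1),K_i(2)$, and $K_j(0),K_j(1)$ for $j\in N(i)$.
>
> 1. For $t=0,1$, set $\Gamma(t)=\alpha^{-1}(K_i(t)-K_i(t+1))-k_PC_i(t)-k_IR_i(t)$.
> 2. Let the columns of $U$ be a basis of $\operatorname{range}\Gamma(0)^\top$. Set $G=U\big((K_i(1)-K_i(0))U\big)^\dagger(\Gamma(1)-\Gamma(0))$ and $A=K_i(0)G-\Gamma(0)$.
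> 3. Set $D=G-AG^\dagger A^\top$ and $\Pi=I-GG^\dagger$.
> 4. Factor $D-D\Pi D/\operatorname{tr}(\Pi D)$ as $\hat z_0\hat z_0^\top$.
>
> **Output:** $\hat z_k=(AG^\dagger)^k\hat z_0$ for $k=0,\dots,m_i$.

**Proposition 1.** *For a generic window $Z_i$ of any length, the input of Algorithm 1 determines $(G_i,A_i)$, and Steps 1–2 compute this pair. If $m_i<n$, the output is $\pm Z_i$. When all initial matrices are zero, these conclusions hold for every window with linearly independent columns.*

Conversely, all iterates of (2) are functions of the pairs $(G_i,A_i)$. It therefore remains to decide what these pairs reveal. The answer depends on the integer
$$
d=\max\{0,\;m-n+2-|H|\}. \tag{3}
$$

**Theorem 1.** *Let $n\ge20$, $m\ge1$ and $H\subseteq\{0,m\}$. For a generic window $Z$:*

*(i) If $\binom d2<n$, then $\mathcal F_H(Z)=\{Z,-Z\}$.*

*(ii) If $\binom d2=n$, then $Z$ is isolated in $\mathcal F_H(Z)$, but $\mathcal F_H(Z)\ne\{Z,-Z\}$.*

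*(iii) If $\binom d2>n$, then $\mathcal F_H(Z)$ is a manifold near $Z$. Its dimension is $\binom d2-n$ for $d\le n$, and $n(2d-n-3)/2$ for $d>n$.*

The following observations explain the form of the threshold.

- The matrices $YY^\top$ and $XX^\top$ differ only by $z_mz_m^\top-z_0z_0^\top$. This is a familiar displacement-rank identity (Kailath et al., 1979).
- Consequently, for $n<m$ and $d\le n$, the observer can form a symmetric $2n\times2n$ matrix of rank only $n+d$. This makes $\binom{n-d+1}{2}$ of the equations redundant.
- The corrected number of unknowns minus equations is
$$
n(n+d-1)-\left[\frac{n(3n+1)}2-\binom{n-d+1}2\right]=\binom d2-n. \tag{4}
$$

Theorem 1 shows that the corrected count is exact, and that a single surplus equation already gives global uniqueness. It leads to the result for the network.

**Theorem 2.** *Let $n\ge20$ and $d_i=\max\{0,\;m_i-n+[i=1]+[i=p]\}$. For a generic trajectory, the following are equivalent:*

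*(a) The broadcasts at $t=0,1,2$ determine the trajectory up to one global sign.*

*(b) The broadcasts at all $t\ge0$ determine the trajectory up to one global sign.*

*(c) $\binom{d_i}2<n$ for every agent $i$.*

*Whether or not (c) holds, the broadcasts at $t=0,1,2$ determine the handoff snapshot between agents $i$ and $i+1$ up to sign whenever $m_i+m_{i+1}\le3n-3$.*

The proofs are given in the Appendix. Condition (c) does not involve the graph, the gains or the step size, so tuning them cannot prevent the disclosure.

## 4. Application to crowd monitoring

Azarbahram et al. (2025) consider three UAVs that observe a $20\times20$ intensity field, with the pixel values as observables. Thus $n=400$, and each UAV holds three pairs. For generic frames, Proposition 1 returns all ten of them after two updates, and nonnegativity of the intensities fixes the sign. A ring of three agents is a complete graph, so each UAV receives all the messages it needs to do this.

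Since $\binom{28}2=378$ and $\binom{29}2=406$, recovery at $n=400$ holds exactly for $d\le28$. Table 1 lists the resulting lengths. The entries follow from the theorems and involve no simulation.

**Table 1.** Longest window determined by the broadcasts for $n=400$, when the other windows are also below their thresholds.

| Position of the agent | Handoffs | Exact value | Value from counting equations |
|---|---|---|---|
| Sole agent | 0 | 426 | 599 |
| First or last | 1 | 427 | 600 |
| Interior | 2 | 428 | 601 |

One pair beyond the exact value, the ambiguity has dimension $6$. At the value in the last column, it has dimension $\binom{201}2-400=19700$.

**Remark 1.** The disclosure comes from the overlap of consecutive pairs. If the columns of $X$ and $Y$ are unrelated, then $(XQ,YQ)$ has the same Gram matrices for every orthogonal $Q$, and uniqueness already fails at $m=2$.

**Remark 2.** The sums $\sum_iG_i$ and $\sum_iA_i$ are the Gram matrices of the whole trajectory. Hence a secure aggregation protocol that releases only these sums is governed by Theorem 1 with $m=N$ and $H=\emptyset$. For $n=400$, it reveals a generic trajectory exactly when $N\le426$.

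**Remark 3.** Genericity holds with probability one if the lifted snapshots have a joint density, for instance for pixel observables with nondegenerate Gaussian sensor noise. For such observables, the existence of an unknown $f$ adds no constraint, since any finite sequence of distinct points is an orbit segment of a polynomial map. A nonlinear dictionary or a known model class can confine the snapshots to a smaller set, on which the threshold may differ. The last statement of Proposition 1 still applies there.

**Remark 4.** The results concern exact messages and do not address sensitivity to rounding. For $m\ge n$ we prove uniqueness but give no polynomial-time reconstruction. Non-uniqueness is also not a privacy guarantee, as the last statement of Theorem 2 shows. Finally, the bound $n\ge20$ is not optimized. Some bound is needed, since Theorem 1(ii) fails for $n=m=1$ and $H=\emptyset$.

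## 5. Conclusion

We determined exactly when the messages of distributed Koopman learning from sequential observations identify a generic trajectory. The overlap of consecutive pairs removes the orthogonal ambiguity of least squares, but it also makes many of the observer's equations redundant. The two effects balance at $n+\sqrt{2n}+O(1)$ pairs per agent. Efficient reconstruction up to this threshold, and its stability under quantized messages, remain open.

## Appendix A

### A.1. Proof of Proposition 1

We drop the index $i$ from the data and put $\mu=\min(m,n)$. By (2), $\Gamma(t)=K_i(t)G-A$. Hence
$$
\Gamma(1)-\Gamma(0)=QG,\qquad Q:=K_i(1)-K_i(0)=-\alpha\big(\Gamma(0)+k_PC_i(0)\big).
$$

We claim that $\Gamma(0)X$ and $QX$ generically have rank $\mu$. Note that $\Gamma(0)X=(K_i(0)X-Y)X^\top X$. The matrix $K_i(0)X-Y$ can be prescribed arbitrarily by choosing the snapshots recursively. So for $m\le n$, both it and $X$ are generically injective. For $m>n$, prepend zero snapshots to an example of length $n$. This proves the claim for $\Gamma(0)X$. Multiplying an example by a large scalar proves it for $QX$, because $\Gamma(0)$ is quadratic in $Z$ and $C_i(0)$ is constant. If all initial matrices are zero and $Z$ is injective, then $Q=\alpha YX^\top$ and both rank conditions hold.

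Let another window, with data matrix $X'$, give the same input. The space $\operatorname{range}\Gamma(0)^\top$ has dimension $\mu$ and lies in $\operatorname{range}X'$. Therefore it equals both $\operatorname{range}G'$ and $\operatorname{range}G$. Since $Q$ is injective on it and $QG'=QG$, we get $G'=G$, then $A'=A$, and also the formulas of Step 2.

If $Z$ is injective, which is generic for $m<n$, then $AG^\dagger X=Y$ and $AG^\dagger A^\top=YY^\top$. Thus $D=z_0z_0^\top-z_mz_m^\top$. Since $\Pi z_0=0$ and $\Pi z_m\neq0$, we have $D\Pi D=\|\Pi z_m\|^2z_mz_m^\top$ and $\operatorname{tr}(\Pi D)=-\|\Pi z_m\|^2$. Step 4 therefore factors $z_0z_0^\top$, and the output is $\pm Z$. ∎

### A.2. Three lemmas

The lemmas do not assume $n\ge20$. Throughout this subsection,
$$
r=m-n\ge1,\qquad \nu=2-|H|,\qquad d=r+\nu\le n,
$$
and $Z$ is generic. In particular, any $n$ of its columns are independent.

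Put $z_{-1}=0$. Let $\ell=0$ if $0\in H$, and $\ell=-1$ otherwise. Define the pairs $u_k=(z_k,z_{k+1})\in\mathbb R^{2n}$ for $\ell\le k\le m-1$. Let $F$ have these columns, followed by $(0,z_m)$ if $m\notin H$. It has $n+d$ columns. Let $B$ be diagonal, with entry $1$ for each $u_k$ and $-1$ for $(0,z_m)$. Then
$$
M:=FBF^\top=\begin{bmatrix}G&A^\top\\ A&G-[0\in H]\,z_0z_0^\top+[m\in H]\,z_mz_m^\top\end{bmatrix}, \tag{5}
$$
which depends only on $\Phi_H(Z)$. Write $\mathcal L=\operatorname{range}F$. Both coordinate projections map $\mathcal L$ onto $\mathbb R^n$.

**Lemma 1.** *For every $Z'\in\mathcal F_H(Z)$, including $Z$, the corresponding matrix $F'$ is injective, has range $\mathcal L$, and satisfies $F'^\top M^\dagger F'=B$.*

*Proof.* Generic injectivity of $F$ needs one example. Let $z_\ell,z_{\ell+1},\dots$ be the sequence $0,\varepsilon_1,0,\varepsilon_2,\dots$, where the $\varepsilon_j$ are the standard unit vectors. Its first $2n$ pairs are independent, which settles the case $m\in H$.

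If $m\notin H$, let $\varepsilon_j$ be the last unit vector among $z_\ell,\dots,z_{m-1}$. Then $j<n$, because $n+d\le2n$. Set $z_m=\varepsilon_{j+1}$, and if $z_{m-1}=0$, replace it by $\varepsilon_{j+1}$ as well. The columns of $F$ are again independent.

Thus $M$ has rank $n+d$ and range $\mathcal L$. The claims follow from $M=F'BF'^\top$ and $B^{-1}=B$. ∎

Let $\phi$ be the map from the snapshots $(z_k)_{k\notin H}$ to $(G,A)$, with the snapshots indexed by $H$ held fixed. A *stress* of $Z$ is a pair $(S,T)$ of $n\times n$ matrices, with $S$ symmetric, such that the functional $\frac12\operatorname{tr}(SG)+\operatorname{tr}(T^\top A)$ annihilates the image of the derivative $D\phi$. Equivalently,
$$
Sz_k+Tz_{k-1}+T^\top z_{k+1}=0\quad(\ell<k<m),\qquad Tz_{m-1}=0\ \text{ if } m\notin H. \tag{6}
$$
Associate with $T$ the skew form
$$
\omega_T\big((x,y),(x',y')\big)=y^\top Tx'-y'^\top Tx .
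$$
If $m\notin H$, put $g=(z_{m-1},0)$, so that $u_\ell,\dots,u_{m-1},g$ is a basis of $\mathcal L$. If $m\in H$, all terms involving $g$ below are omitted.

Next consider a coefficient space with basis $e_{-1},e_0,\dots,e_m$. Write $Ze_k=z_k$, and let $\sigma e_k=e_{k+1}$ for $k<m$. Define
$$
V=\operatorname{span}(e_0,\dots,e_{m-1}),\qquad W=\ker Z\cap\operatorname{span}(e_0,\dots,e_m),\qquad W_0=W\cap V.
$$
Then $\dim W=r+1$ and $\dim W_0=r$. Let the set $\mathcal E$ contain $e_{-1}$ if $0\notin H$, and $e_{m-1}$ if $m\notin H$, so that $|\mathcal E|=\nu$. For $\tau\in\mathbb R^m$, define the skew Toeplitz form $\xi_\tau(e_j,e_k)=\tau_{k-j}$, where $\tau_{-j}=-\tau_j$ and $\tau_0=\tau_{m+1}=0$. Finally, let
$$
\mathcal T=\{\tau\in\mathbb R^m:\ W\text{ and }W_0+\operatorname{span}\mathcal E\text{ are both isotropic for }\xi_\tau\}.
$$

**Lemma 2.** *The stresses form a space of dimension $\binom{n-d+1}2+\dim\mathcal T$. For each $\tau\in\mathcal T$, there is a stress with $\omega_T(u_j,u_k)=\tau_{k-j}$ for all $j,k$ and $\omega_T(\mathcal L,g)=0$.*

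*Proof.* The vectors $z_k$ with $\ell<k<m$ span $\mathbb R^n$. Hence a symmetric $S$ with prescribed values $Sz_k=s_k$ exists if and only if $z_j^\top s_k=z_k^\top s_j$ for all $j,k$, and it is then unique. For (6), this condition reads
$$
\omega_T(u_{j-1},u_{k-1})=\omega_T(u_j,u_k)\qquad(\ell<j,k<m).
$$
Moreover, $\omega_T(u_j,g)=z_{j+1}^\top Tz_{m-1}$. Thus stresses correspond to matrices $T$ such that $\omega_T|_{\mathcal L}$ is Toeplitz in the $u_k$ and has $g$ in its kernel.

We now determine which forms on $\mathcal L$ arise from some $T$. The spaces $\mathcal N_1=\mathcal L\cap(0\oplus\mathbb R^n)$ and $\mathcal N_2=\mathcal L\cap(\mathbb R^n\oplus0)$ have dimension $d$. Choose bases $(0,y_j)$ and $(x_j,0)$ of them, for $j\le d$, and complete these to a basis of $\mathcal L$ by vectors $(x_j,y_j)$, for $d<j\le n$. Then $(x_j)_{j\le n}$ and $(y_j)_{j\le n}$ are bases of $\mathbb R^n$.

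In the coordinates $T_{jk}=y_j^\top Tx_k$, the form $\omega_T|_{\mathcal L}$ records exactly the entries $T_{jk}$ with $\min(j,k)\le d$ and the differences $T_{jk}-T_{kj}$ with $j,k>d$. So $T\mapsto\omega_T|_{\mathcal L}$ has a kernel of dimension $\binom{n-d+1}2$. Its image consists of all skew forms for which $\mathcal N_1$ and $\mathcal N_2$ are isotropic.

Write a vector of $\mathcal L$ as $\sum_jq(j)u_j+\gamma g$, with $q=\sum_jq(j)e_j$. As the vector ranges over $\mathcal N_1$, the coefficient $q$ ranges over $W_0+\operatorname{span}\mathcal E$. As it ranges over $\mathcal N_2$, the shift $\sigma q$ ranges over $W$ if $\ell=-1$, and over $W_1=W\cap\operatorname{span}(e_1,\dots,e_m)$ if $\ell=0$. For $\ell=-1$, this identifies the admissible forms with $\mathcal T$.

For $\ell=0$, the form on $\mathcal L$ specifies only $\tau_1,\dots,\tau_{m-1}$. Choose $a\in W_0$ with $a(0)=1$ and $b\in W_1$ with $b(m)=1$. Then $W=(W_0\cap W_1)\oplus\mathbb Ra\oplus\mathbb Rb$. The only further condition for isotropy of $W$ is $\xi_\tau(a,b)=0$, and it determines $\tau_m$ uniquely. The admissible forms are again identified with $\mathcal T$. ∎

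**Lemma 3.** *Let $r\ge4$ and $\kappa=n-\binom d2$. If $\kappa\le0$, then $\mathcal T=\{0\}$. If $\kappa>0$, there is $\tau\in\mathcal T$ such that the map $\lambda(v)=\xi_\tau(\cdot,v)|_V$ is injective on $W+\operatorname{span}\mathcal E$.*

*Proof.* The statement depends only on $W$, and a generic $Z$ has a generic kernel. We may therefore take $W$ to be spanned by a generic tuple
$$
\theta=(w_0,w_1,\dots,w_r)\in\Theta:=(e_m+V)\times V^r,
$$
so that $W_0=\operatorname{span}(w_1,\dots,w_r)$.

Form the list consisting of the elements of $\mathcal E$, followed by $w_0,\dots,w_r$. Then $\tau\in\mathcal T$ means that each $w_j$ with $j\ge1$ is annihilated by $\lambda(v)$ for all earlier $v$ in the list, and also that $\tau_m=0$ if $\nu=2$. The first requirement consists of
$$
c=\sum_{j=1}^r(\nu+j)
$$
linear equations in $\tau$. A direct calculation gives $m-[\nu=2]-c=\kappa$, so $\dim\mathcal T\ge\kappa$.

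Let $\rho(\tau)$ be the rank of $\xi_\tau$ on $V$. Call $\tau$ *regular* if $\rho(\tau)>0$ and the functionals $\lambda(e)$, $e\in\mathcal E$, are independent. Call it *nondegenerate* if the functionals of the whole list are independent.

*Step 1: the cone $\{\tau:\rho(\tau)\le\rho\}$ has dimension at most $\rho+1$.*

The rank depends only on $(\tau_1,\dots,\tau_{m-1})$. It suffices to bound by $\rho$ the dimension of the corresponding complex algebraic cone in $\mathbb C^{m-1}$. If that dimension exceeded $\rho$, the cone would contain a nonzero point whose last $\rho$ coordinates vanish. Let $\tau_j$ be its last nonzero coordinate, so that $j\le m-1-\rho$. The upper right block of size $m-j$ of its $m\times m$ Toeplitz matrix is triangular, with diagonal $\tau_j$. The rank is then at least $\rho+1$, a contradiction.

*Step 2: for generic $\theta$, every regular $\tau\in\mathcal T$ is nondegenerate.*

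Fix a regular $\tau$ of rank $\rho$. We bound the codimension of the set of $\theta$ for which $\tau$ lies in $\mathcal T$ and is degenerate, choosing the vectors $w_j$ in order.

Let $i\in\{0,\dots,r\}$ be the first index such that $\lambda(w_i)$ lies in the span of the earlier functionals. That span has dimension $\nu+i$, so $w_i$ is confined to an affine subspace of codimension at least $\rho-\nu-i$. Every other $w_j$ with $j\ge1$ is annihilated by at least $\nu+\min(i,j)$ independent earlier functionals. The total codimension is therefore at least
$$
\rho-(\nu+i)+\sum_{1\le j\le r,\ j\ne i}\big(\nu+\min(i,j)\big).
$$
This is at least $\rho+1$ in each of the following cases:

- If $1\le i<r$, the term $j=r$ equals $\nu+i$, and there are other positive terms.
- If $i=r$, the sum is $\nu(r-1)+\binom r2\ge\nu+r+1$, since $r\ge4$.
- If $i=0$ and $\nu\ge1$, the sum is $r\nu\ge\nu+1$.

In the remaining case $i=\nu=0$, the condition $\lambda(w_0)=0$ has codimension at least $\rho$. The equation $\xi_\tau(w_1,w_2)=0$ is nontrivial and involves other variables, so the codimension is again at least $\rho+1$.

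By Step 1, the unit vectors $\tau$ of rank $\rho$ form a set of dimension at most $\rho$. Hence the offending pairs $(\tau,\theta)$ with $\|\tau\|=1$ form a set of dimension less than $\dim\Theta$. A generic $\theta$ is outside its projection.

*Step 3: for a fixed subspace $\mathcal S\subseteq\mathbb R^m$ and generic $\theta$, the nondegenerate elements of $\mathcal T\cap\mathcal S$ form a set of dimension at most $\dim\mathcal S-c$.*

For fixed $\tau$, membership in $\mathcal T$ together with nondegeneracy confines each $w_j$, $j\ge1$, to a subspace of codimension $\nu+j$. The pairs $(\tau,\theta)$ in question thus have dimension at most $\dim\mathcal S+\dim\Theta-c$, which gives the bound on the generic fibre. This fibre excludes $0$ and is invariant under scaling, so it is empty when $\dim\mathcal S\le c$.

*Step 4: conclusion.*

Generically $w_1(0)\ne0$. A nonzero $\tau\in\mathcal T$ then has $(\tau_1,\dots,\tau_{m-1})\ne0$, since otherwise $0=\xi_\tau(w_1,w_0)=w_1(0)\tau_m$. Therefore $\rho(\tau)>0$, and both functionals
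$$
\lambda(e_{-1})(e_j)=-\tau_{j+1},\qquad \lambda(e_{m-1})(e_j)=\tau_{m-1-j}
$$
are nonzero. If $\nu\le1$, every nonzero element of $\mathcal T$ is thus regular, and hence nondegenerate. The lemma follows from $\dim\mathcal T\ge\kappa$ and Step 3 with $\mathcal S=\mathbb R^m$.

Let $\nu=2$. By Steps 2 and 3 with $\mathcal S=\{\tau_m=0\}$, the regular elements of $\mathcal T$ are nondegenerate, and there are none if $\kappa\le0$. For a nonzero element that is not regular, the two displayed functionals are proportional. It therefore lies in one of the spaces
$$
\mathcal S_\pm=\{\tau:\ \tau_m=0,\ \tau_k=\pm\tau_{m-k}\text{ for }1\le k<m\},\qquad \dim\mathcal S_\pm\le m/2.
$$
It also belongs to the space $\mathcal T$ defined with $\mathcal E=\{e_{-1}\}$. There it is nondegenerate by the previous paragraph, and the number of equations is $c-r$. By Step 3, such elements form a set of dimension at most
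$$
m/2-c+r=\kappa-(n-d)/2.
$$
If $\kappa\le0$, there are none, and $\mathcal T=\{0\}$. If $\kappa>0$, then $d<n$, so they cannot exhaust $\mathcal T\setminus\{0\}$. A nondegenerate element therefore exists. ∎

### A.3. Proof of Theorem 1

**Part (i).** We first prove the statement for $r=m-n\ge4$ and any $n>\binom d2$. Then $d<n$, so the lemmas apply.

Suppose that the statement fails. The windows with $\mathcal F_H(Z)\ne\{\pm Z\}$ then form a semialgebraic set with nonempty interior. On some open subset there is a $C^1$ map $\psi$ with $\Phi_H\circ\psi=\Phi_H$ and $\psi(Z)\ne\pm Z$. Choose a generic $Z$ in this subset at which $D\Phi_H$ has maximal rank, and put $Z'=\psi(Z)$. The chain rule gives $\operatorname{range}D\Phi_H(Z)\subseteq\operatorname{range}D\Phi_H(Z')$, and maximality of the rank gives equality.

Take $\tau$ from Lemma 3 and a corresponding stress $(S,T)$ from Lemma 2. Since $z_k\ne0$, there are symmetric matrices $S_k$, $k\in H$, such that
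$$
\tfrac12\operatorname{tr}(SG)+\operatorname{tr}(T^\top A)+\sum_{k\in H}z_k^\top S_kz_k
$$
is stationary at $Z$ in all snapshots. This is a linear functional of $\Phi_H$, so it is also stationary at $Z'$. Thus $(S,T)$ satisfies (6) for both windows. Computing $z_j^\top Sz_k'$ from each of the two systems gives
$$
\omega_T(u_{j-1},u'_{k-1})=\omega_T(u_j,u'_k)\qquad(\ell<j,k<m). \tag{7}
$$

By Lemma 1, we can write $u'_k=\sum_jq_k(j)u_j+\gamma_kg$ with $q_k\in\operatorname{span}(e_\ell,\dots,e_{m-1})$, where $\gamma_k=0$ if $m\in H$. For $\ell<k<m$, put $v_k=q_k-\sigma q_{k-1}$. The snapshot $z_k'$ is both the first half of $u_k'$ and the second half of $u'_{k-1}$. Hence $Z(v_k+\gamma_ke_{m-1})=0$, and so
$$
v_k\in W+\operatorname{span}\mathcal E .
$$
Equation (7) and the Toeplitz property give $\xi_\tau(e_j,v_k)=0$ for $\ell<j<m$. When $\ell=0$, this also holds for $j=0$: any $a\in W_0$ with $a(0)=1$ satisfies $\xi_\tau(a,v_k)=0$ by the definition of $\mathcal T$. Thus $\lambda(v_k)=0$, and Lemma 3 gives $v_k=0$.

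It follows that $q_{m-1}=\sigma^{m-1-\ell}q_\ell$. Both $q_\ell$ and $q_{m-1}$ are supported in $\{\ell,\dots,m-1\}$, so $q_k=\beta e_k$ for one scalar $\beta$ and all $k$. The second halves of the pairs give $z_k'=\beta z_k$ for $\ell<k\le m$. If $\ell=0$, we also have $\pm z_0=z_0'=\beta z_0+\gamma_0z_{m-1}$, which forces $\gamma_0=0$. Hence $Z'=\beta Z$. Since $G'=G$, we get $\beta=\pm1$, a contradiction.

Now let $n\ge20$ and $m\le n+3$. If $m<n$, then $Z$ is injective. So is every window with the same Gram matrices, because $\operatorname{rank}G=m$ and $\Pi A\ne0$. Steps 3–4 of Algorithm 1 and its output formula then give uniqueness.

If $n\le m\le n+3$, put $n'=m-4\ge16$. Any $n'$ rows of $Z$ form a window with $r=4$ and $\binom d2\le15<n'$, whose image under $\Phi_H$ consists of submatrices of $\Phi_H(Z)$. By the case already proved, the first $n'$ rows and the last $n'$ rows are each determined up to sign. These two sets of rows cover $Z$ and overlap, so the signs agree.

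**Part (iii).** Near $Z$, the set $\mathcal F_H(Z)$ is a fibre of $\phi$. Suppose that $\binom d2\ge n\ge20$ and $d\le n$. Then $d\ge7$ and $r\ge5$. By Lemmas 2 and 3, the stresses have dimension $\binom{n-d+1}2$. By (4),
$$
\dim\ker D\phi=\binom d2-n \tag{8}
$$
on an open dense set. The constant rank theorem gives the claim for $d\le n$.

If $d>n$, consider the initial subwindow of length $m'=2n+\ell\le m$, with $H'=(H\cap\{0\})\cup\{m'\}$. Its parameter (3) equals $n$, so it has no nonzero stress by Lemmas 2 and 3. Its equations (6) are among those of $Z$. Hence $\phi$ is a submersion at $Z$, and the fibre has dimension $n(n+d-1)-n(3n+1)/2=n(2d-n-3)/2$.

**Part (ii).** Here $7\le d<n$. By (8), $\phi$ is an immersion at $Z$, so $Z$ is isolated in its fibre. To find another point of the fibre, we use the following fact.

*Parity fact. Let $\mathcal C$ be a compact real algebraic set and $s$ a polynomial. Suppose that $s(o)=0$ at some $o\in\mathcal C$, and that $s$ maps a neighborhood of $o$ in $\mathcal C$ homeomorphically onto an open interval. Then $s$ has another zero on $\mathcal C$.*

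Indeed, the Zariski closure of a small arc around $o$ is a compact real algebraic curve in $\mathcal C$. A real algebraic curve has an even number of half-branches at every point (Milnor, 1968, Lemma 3.3). The curve is therefore a finite graph with even degrees, and such a graph has no bridge. So the two sides of $o$ are joined by a path avoiding $o$, and $s$ changes sign along this path.

With the snapshots indexed by $H$ fixed, let $\mathcal M$ be the set of pairs $(G',A')$ for which the block matrix in (5) has rank at most $n+d$. It contains the image of $\phi$. Symmetric matrices of rank $n+d$ form a manifold, whose tangent space at $M$ consists of the symmetric forms vanishing on $\mathcal L^\perp\times\mathcal L^\perp$. Both coordinate projections are injective on $\mathcal L^\perp$, since they are surjective on $\mathcal L$. Variations of $A$ therefore produce every symmetric form on $\mathcal L^\perp$. By transversality, $\mathcal M$ is a manifold of codimension $\binom{n-d+1}2$ near $(G,A)$. By (4), $\phi$ is a local diffeomorphism into $\mathcal M$ at $Z$.

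With the vectors from the proof of Lemma 2, set $\Delta=y_1x_1^\top+y_2x_2^\top$, a matrix of rank two. Replacing $A$ by $A+s\Delta$ keeps the range of (5) inside $\mathcal L$, so the line $(G,A+s\Delta)$ lies in $\mathcal M$. Hence, near $(Z,0)$, the solutions $(Z',s)$ of
$$
\phi(Z')=(G,\;A+s\Delta) \tag{9}
$$
form an arc parametrized by $s$. On all solutions, $X'$ is bounded because $X'X'^\top=G$.

If $m\in H$, then $z_m'=z_m$, so the solution set of (9) is compact. The parity fact gives $Z'\ne Z$ with $\phi(Z')=\phi(Z)$. Also $Z'\neq-Z$, since $z_m'=z_m$.

If $m\notin H$, replace the variable $z_m'$ by a matrix $\Xi$ standing for $z_m'z_{m-1}'^\top$. Let $\mathcal C$ be the set of $(X',\Xi,s)$ with $z_0'=z_0$ if $0\in H$, and
$$
X'X'^\top=G,\qquad \sum_{k=0}^{m-2}z'_{k+1}z_k'^\top+\Xi=A+s\Delta,\qquad \operatorname{rank}\begin{bmatrix}\Xi\\ z'_{m-1}z_{m-1}'^\top\end{bmatrix}\le1 .
$$
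On $\mathcal C$, the matrix $s\Delta$ is within a bounded distance of a matrix of rank at most one. Since $\Delta$ has rank two, $s$ is bounded, and $\mathcal C$ is compact.

Points of $\mathcal C$ with $z'_{m-1}\ne0$ correspond bijectively to solutions of (9) with $z'_{m-1}\ne0$. The pairs $(X',\Xi)$ with $z'_{m-1}=0$ and $\operatorname{rank}\Xi\le1$ depend on one parameter fewer than the domain of $\phi$, because $2n$ coordinates are replaced by $2n-1$. As $\phi$ is generically an immersion, they do not produce the value $\phi(Z)$ for generic $Z$. So every point of $\mathcal C$ with $s=0$ comes from a window.

If $H=\{0\}$, the parity fact gives $Z'\neq Z$ in the fibre, and $z_0'=z_0$ excludes $-Z$. If $H=\emptyset$, first identify $X'$ with $-X'$ by using the variable $P=\operatorname{vec}(X')\operatorname{vec}(X')^\top$. The conditions defining $\mathcal C$ are polynomial in $(P,\Xi,s)$. Every real symmetric $P$ of rank at most one and trace $\operatorname{tr}G>0$ has this form. The quotient is therefore a compact real algebraic set, locally homeomorphic to $\mathcal C$. The parity fact applied to it gives $Z'\ne\pm Z$. ∎

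### A.4. Proof of Theorem 2

By Proposition 1, the broadcasts at $t=0,1,2$ determine all pairs $(G_i,A_i)$. These pairs determine all later broadcasts, so (a) and (b) are equivalent.

We next prove the statement on handoffs. Suppose that $m_i+m_{i+1}\le3n-3$, and let $z$ be the shared snapshot. If one of the two lengths is at most $n$, Theorem 1(i) with $H=\emptyset$ determines that window, and hence $z$, up to sign.

Otherwise put $r_j=m_j-n\ge1$ for $j=i,i+1$, so that $r_i+r_{i+1}\le n-3$. Apply Lemma 1 with $H=\emptyset$ to both windows, and define
$$
\mathcal D_j=\{y:(0,y)\in\operatorname{range}M_j\}.
$$
This space has dimension $r_j+2$. It contains both endpoints of every window with Gram matrices $(G_j,A_j)$.

Generically, $\mathcal D_i\cap\mathcal D_{i+1}=\mathbb Rz$. This is a Zariski-open condition, so one example suffices. Multiplying $Z_{i+1}$ by an invertible matrix that fixes $z$ moves $\mathcal D_{i+1}/\mathbb Rz$ to any subspace of the same dimension in $\mathbb R^n/\mathbb Rz$. Since $(r_i+1)+(r_{i+1}+1)\le n-1$, it can be made to meet $\mathcal D_i/\mathbb Rz$ trivially.

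Any trajectory with the same broadcasts therefore has handoff snapshot $\beta z$ for some scalar $\beta$. By Lemma 1, the quadratic form of $M_i^\dagger$ takes the value $-1$ at both $(0,z)$ and $(0,\beta z)$. Hence $\beta=\pm1$.

Let $H_i$ index the endpoints of $Z_i$ that are handoff snapshots. The parameter (3) of $(Z_i,H_i)$ is $d_i$. If (c) holds, then $m_i\le n+d_i<n+1+\sqrt{2n}$. For $n\ge20$ this gives
$$
m_i+m_{i+1}<2n+2+2\sqrt{2n}\le3n-3 .
$$
All handoff snapshots are thus determined up to sign, and so each $\Phi_{H_i}(Z_i)$ is determined. By Theorem 1(i), each window is determined up to sign. Adjacent windows share a nonzero snapshot, so the signs agree, and (a) holds.

If (c) fails for agent $i$, Theorem 1(ii)–(iii) gives $Z_i'\in\mathcal F_{H_i}(Z_i)$ with $Z_i'\ne\pm Z_i$. Its handoff snapshots agree with those of $Z_i$ up to sign. Multiply all earlier windows by the sign at its left endpoint, and all later windows by the sign at its right endpoint. The result is a trajectory with the same Gram matrices for every agent, and it is neither the original trajectory nor its negative. Hence (b) fails. ∎
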